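# The Optimal Size of Universal INR-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

INR-Nets process continuous signals by numerical integration. Their universal approximation theorem covers Lipschitz maps between function classes, but does not say how large the network must be. We determine this size for outputs measured in $L^p$, $1\le p\le2$. Let $P$ be the packing number of the input class at scale $2^{1-1/p}\epsilon/L$. To approximate all $L$-Lipschitz maps within $\epsilon$, about $\sqrt P$ parameters and $P$ bits are necessary and sufficient. The bounds agree up to a factor polynomial in $1/\epsilon$ and a relative change $O(\epsilon)$ of the scale. Since $P$ is typically exponential in a power of $1/\epsilon$, this identifies the constant in the exponent. The approximation is uniform over inputs and over all quadrature rules of small discrepancy. The main new tool is a version of Jung's theorem for graphs of bounded independence number.

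## 1 Introduction

An implicit neural representation (INR) stores a signal as a function that can be queried anywhere. Wang and Golland [1] introduced INR-Nets, which act on such functions through pointwise layers and numerical integrals. Their main theorem states that a Lipschitz map between classes of bounded variation can be approximated by an INR-Net. The error is averaged over a finite measure on inputs, the network is tied to one point set, and its size is not bounded.

Later work on operator learning shows that the size must in general be exponential, but leaves the exponent undetermined. For a 1-Lipschitz map, storing one output for each point of an $\epsilon$-net of the inputs gives accuracy $\epsilon$. The classical lower bound uses inputs that are $2\epsilon$ apart. In infinite dimensions, this factor of two changes the size of the network by a power.

We close this gap. The correct scale is $\epsilon$ for $L^1$ outputs, $\sqrt2\,\epsilon$ for $L^2$ outputs, and $2^{1-1/p}\epsilon$ in between.

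This paper makes four contributions:

- We prove a universal approximation theorem that is uniform over inputs and quadrature rules, has explicit size and depth, and allows any modulus of continuity.
- We prove a matching lower bound, which holds even for the average error used in [1].
- We deduce the optimal number of parameters, the optimal number of bits, and the tradeoff between size and depth.
- We show that on Sobolev balls the optimal storage is smaller, by a power, than the covering number of the input class.

## 2 Related Work

**Universal approximation of operators.** Qualitative universality goes back to Chen and Chen [2]. It is known, uniformly on compact sets, for neural operators [3], even when averaging is the only nonlocal operation [4]. Our networks also use only averaging.

**Complexity of Lipschitz operators.** Lanthaler and Stuart [5] prove exponential lower bounds for ReLU architectures. Lanthaler [6] shows that the number of bits needed for 1-Lipschitz functionals is at least the covering number of the inputs at scale $6\epsilon$. Schwab, Stein and Zech [7] obtain algebraic parameter counts with superexpressive activations. Liu and Shen [8] give upper bounds through widths and lower bounds through packings. These match at fixed depth for Hölder maps with fixed finite-dimensional factors. The papers [6, 8] are the closest to ours. We know of no earlier result that identifies the scale for $L^p$-valued operators on general input classes.

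**Entropy and compression.** Bounding the entropy of Lipschitz functions by nets and packings of their domain is due to Kolmogorov and Tikhomirov [9]. For scalar functions, see [10] for compression bounds and [11] for covering bounds at the optimal scale. Our constant is the Jung constant of $L^p$, for which Hadamard simplices are the classical extremal sets [12]. Our graph version of Jung's theorem borrows the pivot rule of [13] and the minimax-and-sampling argument of [14].

**Depth and memorization.** Square-root savings from depth rest on bit extraction [15, 16], and are known for memorizing separated points [17]. We use that device, the sign-pattern counting of [15], and a variant of the shifted quantizers of [18].

## 3 Principles of Optimal Approximation

### 3.1 Preliminaries and Layers

Fix $d\ge1$, $V\ge1$ and $a\in(0,1]$. The constants $c,C>0$ depend only on these and may change between occurrences. Let $\mu$ be a probability measure on a Borel set $\Omega\subset[0,1)^d$, with Lebesgue density at most $V$. Let $\mathcal Q_m$ be the grid of half-open cubes of side $1/m$. Our signals form the class $\mathcal B$ of Borel functions $f:\Omega\to[-V,V]$ with

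$$\sum_{Q\in\mathcal Q_m}\mu(Q)\operatorname{osc}_{Q\cap\Omega}f\le Vm^{-a}\qquad\text{for all }m\ge1.\tag{1}$$

For suitable $V$ and $a$, this class contains bounded sets of Hölder functions, and of the Hardy–Krause and piecewise smooth functions considered in [1] (Appendix A).

Inputs are measured in $L^r(\mu)$ and outputs in $L^p(\mu)$, where $p,r\in[1,2]$. For nonempty $\mathcal K\subset\mathcal B$, let $\operatorname{Pack}(\mathcal K,s)$ be the largest number of its elements with pairwise $L^r$ distances greater than $s$. Set

$$\gamma_p=2^{1/p-1}.$$

**Networks.** We use ReLU INR-Nets built from a minimal set of layers. A network $\mathcal T$ is a directed acyclic graph whose nodes are functions on $\Omega$, one of which is the output. The sources are $f(x),x_1,\dots,x_d$. Every other node is one of the following:

- an affine combination of earlier nodes;
- the ReLU of an earlier node;
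- the constant function $\int u\,d\sigma$, for an earlier node $u$.

The *size* $W$ counts nodes and edges, so it bounds the number of real parameters. The *depth* $D$ is the length of a longest path.

**Quadrature.** The *rule* $\sigma$ is a probability measure on $\Omega$, and $\mathcal T^\sigma[f]$ is the resulting output. Exact integration is $\sigma=\mu$, and an $N$-point rule is the empirical measure of $N$ points. The *discrepancy* $\Delta(\sigma)$ is the supremum of $|\sigma(I)-\mu(I)|$ over axis-parallel boxes $I$.

### 3.2 Approximation

**Property 1 (Uniform Universal Approximator).** *Let $P$ be the packing number of the inputs at scale $s$. Every $L$-Lipschitz map is approximated within $\gamma_pL(s+\eta)+\eta$ by an INR-Net of size $\eta^{-C}\sqrt P$. The bound holds simultaneously for all inputs and all rules of sufficiently small discrepancy.*

Theorem 1 in Appendix B.1 gives the full statement. Taking $p=r=1$ and integrating over the inputs recovers the conclusion of [1, Theorem 1] on these classes. The proof has four steps:

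1. Quantize the inputs, and join two of them when their distance is at most about $s$. Independent sets of this graph have at most $P$ vertices.
2. Build lists of at most $P$ pivots, each with a stored output. An input receives the output of its first adjacent pivot.
3. Displace the stored outputs so that the errors of different lists partly cancel. Averaging polynomially many lists lowers the error from $Ls$ to about $\gamma_pLs$.
4. Store each list in about $\sqrt P$ weights. Treat the coordinate $x_1$ as a memory address, so that one integral searches the whole list.

For $p=1$ step 3 is unnecessary. What is new in that case is the size bound and its optimality.

### 3.3 Optimality

**Property 2 (Matching Lower Bound).** *On any $P$ inputs that are more than $s$ apart, approximating all $L$-Lipschitz maps with average error $\gamma_pLs(1-5Ls)$ under a fixed $N$-point rule requires $WD\ln(2WNP)\ge c(Ls)^2P$.*

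This is Theorem 2 in Appendix B.2. The two properties meet at the same error, $\gamma_pLs$.

## 4 Analysis

**The optimal size.** Consider all $L$-Lipschitz maps from subsets of $\mathcal K$ into $\mathcal B$. Let $\operatorname{Size}(\epsilon)$ be the least $W$ such that each of them is approximated uniformly within $\epsilon$ by a network of size at most $W$. Here the rule is a fixed finite one, specified in Corollary 1. Let $\operatorname{Bits}(\epsilon)$ be the least $B$ such that some collection of $2^B$ maps, of any kind, contains such an approximant for each of them. Put

$$\underline P=\operatorname{Pack}\Big(\mathcal K,\frac{(1+20\epsilon)\epsilon}{\gamma_pL}\Big),\qquad \overline P=\operatorname{Pack}\Big(\mathcal K,\frac{(1-\epsilon)\epsilon}{\gamma_pL}\Big).$$

Corollary 1 shows that, for small $\epsilon$,

$$\epsilon^{C}\sqrt{\underline P}\le\operatorname{Size}(\epsilon)\le\epsilon^{-C}\sqrt{\overline P},\qquad \tfrac12\epsilon^2\underline P\le\operatorname{Bits}(\epsilon)\le\epsilon^{-C}\overline P.\tag{2}$$

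Consequently, for every $\alpha>0$,

$$\limsup_{\epsilon\to0}\epsilon^{1/\alpha}\ln\operatorname{Size}(\epsilon)=\tfrac12(\gamma_pL)^{1/\alpha}\limsup_{s\to0}s^{1/\alpha}\ln\operatorname{Pack}(\mathcal K,s).\tag{3}$$

The same identity holds for lower limits, and for $\operatorname{Bits}$ without the factor $\frac12$.

**Beyond covering the inputs.** Let $p=r=2$ and $L=1$, and let $\operatorname{Cov}(\mathcal K,\epsilon)$ be the least number of $\epsilon$-balls covering $\mathcal K$. A method that partitions the inputs and stores one output per cell needs at least $\operatorname{Cov}(\mathcal K,\epsilon)$ cells, already for the identity map. On Sobolev balls, Corollary 2 shows that $\operatorname{Cov}(\mathcal K,\epsilon)^{1-\theta}$ bits suffice for every 1-Lipschitz map, for some $\theta>0$.

## 5 Discussion and Limitations

**Cost.** The saving from depth concerns parameters. Our smallest networks use weights with about $\sqrt P$ digits and very fine quadrature, although the input is read only by the first layer of integrals. The lower bound on size concerns finite rules and the nodes of Section 3.1. The lower bound on bits applies to every model.

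**Scope.** We do not treat $p>2$ or manifolds. As in [1], a map need only be defined on a subset of the signal class. For $p=r=2$, the bounds (2) also hold for maps defined on all of $\mathcal K$. For other norms we do not prove the lower bounds in that form. Finally, (3) expresses the optimal exponent through the packing exponent of the inputs, whose numerical value is a separate geometric question.

## 6 Conclusion

Up to polynomial factors, the cost of universal approximation is set by the packing numbers of the inputs and the Jung constant of the output norm. INR-Nets built from affine maps, ReLUs and averages attain this cost.

# Appendix

Appendix A relates our assumptions to bounded variation and finite point sets. Appendix B proves the two properties and their corollaries.

## A Signal classes and discrepancy

Bounded sets of $a$-Hölder functions clearly satisfy (1) for large $V$.

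A function of Hardy–Krause variation $V_0$ is a difference of two coordinatewise nondecreasing functions whose ranges have length $O_d(V_0)$ [19]. For each of these, the oscillations over $\mathcal Q_m$ telescope along at most $dm^{d-1}$ diagonals. Since $\mu(Q)=O(m^{-d})$, this gives (1) with $a=1$ after enlarging $V$.

The piecewise smooth functions of [1] are restrictions to $\Omega$ of smooth functions with $\sum_{\beta\in\{0,1\}^d}\int|\partial^\beta f|$ bounded. Applying $\sup|g|\le\int(|g|+|g'|)$ in each coordinate bounds their supremum and their Hardy–Krause variation.

In [1] the bound is placed on the variation of $|f|$, whereas we place it on $f$. Some such change is needed for a uniform theorem, because the $\pm1$-valued step functions have constant modulus and infinite packing numbers.

Boxes have finite VC dimension. By the Vapnik–Chervonenkis inequality, independent sampling from $\mu$ therefore yields, for every $\delta\in(0,1)$, an $N$-point rule with discrepancy at most $\delta$ and $N\le C\delta^{-3}$.

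## B Proofs

### B.1 Proof of Property 1 (Uniform Universal Approximator)

Write $\gamma=\gamma_p$ and $1/p+1/q=1$. In the first two lemmas, $Y$ is the $L^p$ space of a measure with $n$ atoms, and $S^*$ is the unit sphere of its dual $L^q$.

**Definition 1.** Let $Z$ be a finite graph in which every vertex is adjacent to itself. A *list* is a sequence $(u_1,y_1),\dots,(u_k,y_k)$ in $Z\times Y$ such that every vertex is adjacent to some *pivot* $u_i$. It defines $g:Z\to Y$ by $g(u)=y_i$, where $i$ is the first index with $u\sim u_i$.

**Lemma 1.** *There is a map $\psi:S^*\to Y$ with $\|\psi(\phi)\|_p\le1$ such that, for all $\phi,\phi'\in S^*$,*

$$\|\phi-\phi'\|_q+\langle\phi,\psi(\phi')\rangle+\langle\phi',\psi(\phi)\rangle\le2\gamma.\tag{4}$$

**Proof.** For $p=1$ take $\psi=0$. Otherwise $2\le q<\infty$ and $\gamma=2^{-1/q}$. Write $u^\sharp=|u|^{q-2}u$. For reals $u>v$ and $h=(u-v)/2$,

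$$u^\sharp-v^\sharp=(q-1)\int_v^u|x|^{q-2}dx\ge(q-1)\int_{-h}^h|x|^{q-2}dx=2h^{q-1}.$$

This gives the standard inequality $|u-v|^q\le2^{q-2}(u-v)(u^\sharp-v^\sharp)$.

For $\phi\in S^*$ we have $\|\phi^\sharp\|_p=\langle\phi,\phi^\sharp\rangle=1$. Put $\kappa=\frac12(\langle\phi,\phi'^\sharp\rangle+\langle\phi',\phi^\sharp\rangle)\le1$. Integrating the inequality gives $\|\phi-\phi'\|_q^q\le2^{q-1}(1-\kappa)$. By concavity,

$$\|\phi-\phi'\|_q\le2\gamma(1-\kappa)^{1/q}\le2\gamma(1-\kappa/q).$$

Take $\psi(\phi)=(\gamma/q)\phi^\sharp$. ∎

**Lemma 2 (Jung's theorem for graphs).** *Suppose that every set of pairwise nonadjacent vertices of $Z$ has at most $P$ elements. Let $\lambda>0$, and let $F:Z\to Y$ satisfy $\|F(u)-F(u')\|_p\le\lambda$ whenever $u\sim u'$. For every $\delta\in(0,1)$ there are*

$$T\le1+8\delta^{-2}\big(\ln|Z|+n\ln(3/\delta)\big)$$

*lists of length at most $P$ whose functions satisfy*

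$$\Big\|F(u)-\frac1T\sum_{j=1}^Tg_j(u)\Big\|_p\le(\gamma+3\delta)\lambda\qquad\text{for all }u\in Z.$$

*Every entry $(u_i,y_i)$ of these lists has $\|y_i-F(u_i)\|_p\le\lambda$.*

**Proof.** Let $\Phi\subset S^*$ be a $\delta$-net with $|\Phi|\le(3/\delta)^n$. Call a list *admissible* if its pivots are pairwise nonadjacent and $y_i=F(u_i)-\lambda\psi(\phi_i)$ for some $\phi_i\in\Phi$. There are finitely many admissible lists. Each has length at most $P$ and satisfies $\|F(u)-g(u)\|_p\le2\lambda$ for all $u$.

Define the excess

$$e(u,\phi;u',\phi')=\big\langle\phi,\,F(u)-F(u')+\lambda\psi(\phi')\big\rangle-\gamma\lambda.$$

If $u\sim u'$, then $\langle\phi-\phi',F(u)-F(u')\rangle\le\lambda\|\phi-\phi'\|_q$. Hence (4) gives

$$e(u,\phi;u',\phi')+e(u',\phi';u,\phi)\le0.\tag{5}$$

Fix a probability distribution $w$ on $Z\times\Phi$. We construct an admissible list with

$$\sum_{u,\phi}w(u,\phi)\,\langle\phi,F(u)-g(u)\rangle\le\gamma\lambda.\tag{6}$$

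Start with $A=Z$. For $(u',\phi')\in A\times\Phi$ put

$$E(u',\phi')=\sum_{(u,\phi)\in A\times\Phi,\ u\sim u'}w(u,\phi)\,e(u,\phi;u',\phi').$$

By (5) and the symmetry of adjacency, $\sum_{A\times\Phi}wE\le0$. If $w(A\times\Phi)>0$, some pair therefore has $E(u',\phi')\le0$. If $w(A\times\Phi)=0$, every pair does. For such a pair, append $(u',F(u')-\lambda\psi(\phi'))$ to the list and delete the neighbors of $u'$ from $A$. Repeat until $A$ is empty.

The pivots are pairwise nonadjacent. The vertices deleted at a step are exactly those whose first adjacent pivot was chosen at that step. Summing the inequalities $E\le0$ over the steps proves (6).

By the minimax theorem, there is a distribution on admissible lists such that $\mathbb E\langle\phi,F(u)-g(u)\rangle\le\gamma\lambda$ for every $(u,\phi)\in Z\times\Phi$. Draw $T=1+\lfloor8\delta^{-2}\ln(|Z||\Phi|)\rfloor$ independent lists. For a fixed pair, Hoeffding's inequality shows that the sample mean exceeds $(\gamma+\delta)\lambda$ with probability at most $\exp(-T\delta^2/8)$. By a union bound, some sample has mean at most $(\gamma+\delta)\lambda$ for all pairs. Passing from $\Phi$ to $S^*$ costs at most $2\delta\lambda$. ∎

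*Remark.* For a complete graph each $g_j$ is constant. Letting $\delta\to0$ recovers Jung's bound: a finite set of diameter $\lambda$ in $Y$ lies in a ball of radius $\gamma\lambda$.

We now realize lists by networks. Minima, clipping to an interval, and $\operatorname{ramp}(u)=\operatorname{ReLU}(u)-\operatorname{ReLU}(u-1)$ each take $O(1)$ nodes.

**Definition 2.** Given integers $m$ and $H$, let $Y$ be the space of step functions on the $n\le m^d$ cubes of $\mathcal Q_m$ with positive $\mu$-measure. Let $\mathcal S\subset Y$ consist of those with values in $\{-V+ih:0\le i\le H\}$, where $h=2V/H$. A network represents $y\in Y$ by $n$ constant nodes $y_Q$.

**Lemma 3.** *For $0<\xi\le\frac12$ there are $m,H,J\le\xi^{-C}$ and two networks of size at most $\xi^{-C}$ and depth at most $C$, as follows.*

1. *The encoder computes $z^0,\dots,z^{J-1}\in Y$. If $f\in\mathcal B$ and $\Delta(\sigma)\le\xi^C$, then all but at most $\xi J$ indices $j$ are good, meaning that $z^j\in\mathcal S$ and $\|f-z^j\|_2\le\xi$.*
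2. *The decoder maps each $y\in Y$ with $|y|\le V$ to a function within $L^2$ distance $\xi$ of $y$.*

*In particular, each $f\in\mathcal B$ is within $L^2$ distance $\xi$ of $\mathcal S$, and $\ln\operatorname{Pack}(\mathcal B,2\xi)\le\ln|\mathcal S|\le\xi^{-C}$.*

**Proof.** Let $0<\tau<1/(2m)$. For $Q=\prod_i[l_i,l_i+1/m)$ put

$$\chi_Q(x)=\operatorname{ramp}\Big(\tau^{-1}\min_i\min\{x_i-l_i,\ l_i+1/m-x_i\}\Big).$$

This vanishes outside $Q$ and equals 1 on an inner box $Q^\circ$. The set $E=\bigcup_Q(Q\setminus Q^\circ)$ has $\mu(E)\le2dVm\tau$. For $u\in[0,2V]$, the function $G_Q(u,x)=\operatorname{ReLU}(u-2V(1-\chi_Q(x)))$ lies in $[0,u]$, equals $u$ on $Q^\circ$, and vanishes outside $Q$.

*Averages.* Let $v_Q$ be $-V+\mu(Q)^{-1}\int G_Q(f(x)+V,x)\,d\sigma$, clipped to $[-V,V]$. Let $f_Q$ and $o_Q$ be the $\mu$-average and the oscillation of $f$ on $Q\cap\Omega$. With $\Delta=\Delta(\sigma)$,

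$$\begin{aligned}\mu(Q)|v_Q-f_Q|&\le o_Q\,\sigma(Q)+2V\Delta+2V\sigma(Q\setminus Q^\circ)\\&\le o_Q\,\mu(Q)+2V\mu(Q\setminus Q^\circ)+8V\Delta.\end{aligned}$$

*Quantization.* Let $J=\lceil n/\xi\rceil$ and $\theta_{ij}=-V+(i+j/J)h$. Define

$$z^j_Q=-V+h\sum_{i=0}^{H-1}\operatorname{ramp}\big(J(v_Q-\theta_{ij})/h\big).$$

The open intervals $(\theta_{ij},\theta_{ij}+h/J)$ are pairwise disjoint, so each $v_Q$ lies in at most one of them. Hence, for all but $n\le\xi J$ indices $j$, every ramp is 0 or 1. For those indices $z^j\in\mathcal S$ and $|z^j_Q-v_Q|\le h$. By (1),

$$\|f-z^j\|_1\le2Vm^{-a}+2V\mu(E)+8Vn\Delta+h.$$

Choose $m$, and then $\tau$, $H$ and the bound on $\Delta$, so that each term is at most $\xi^2/(8V)$. All these choices are polynomial in $\xi$. Since $|f-z^j|\le2V$, we get $\|f-z^j\|_2\le\xi$.

*Decoding.* Output $-V+\sum_QG_Q(y_Q+V,x)$. This lies in $[-V,V]$ and equals $y$ almost everywhere off $E$. Its $L^2$ error is at most $2V\mu(E)^{1/2}\le\xi$.

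For the last assertion take $\sigma=\mu$. Two functions within $\xi$ of the same element of $\mathcal S$ are at most $2\xi$ apart in $L^2$, hence in $L^r$. ∎

**Lemma 4 (Bit extraction, after [15]).** *Let $M=2^b\ge2$ and $1\le t\le M$. For every table of $M$ bits, a network without integrals, of size $O(b(M/t+t))$ and depth $O(t)$, maps the binary digits of an address to the entry at that address. Its graph does not depend on the table.*

**Proof.** Round $t$ down to a power of two and arrange the table in $M/t$ rows of length $t$. The indicator that the address lies in a given row, or in a given column, is a conjunction of digits and negated digits. It is therefore the ReLU of an affine function, at cost $O(b)$.

Read each row as an integer below $2^t$. A linear combination of the row indicators gives the integer $u$ of the addressed row. For $k=t-1,\dots,0$, compute $\beta_k=\operatorname{ramp}(u-2^k+1)$ and replace $u$ by $u-2^k\beta_k$. The $\beta_k$ are the entries of that row. Output $\sum_k\operatorname{ReLU}(\beta_k+\mathbb 1[\text{column}=k]-1)$. ∎

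**Lemma 5 (Searching by integration).** *Use the parameters of Lemma 3, and let $\rho>0$, $P\le|\mathcal S|$ and $1\le t\le\sqrt P$. Consider a sequence of at most $P$ elements $z_k\in\mathcal S$, each carrying a string of $\ell\le\xi^{-C}$ bits. There is a network of size at most $\xi^{-C}P/t$ and depth at most $C(t+\ln P)$ with the following property. If $\Delta(\sigma)\le1/(32VP)$, and $z\in\mathcal S$ satisfies $\|z-z_k\|_r\le\rho$ for some $k$, then on input $z$ the network returns the string of the first such $k$.*

*The network depends on the sequence only through tables with at most $\xi^{-C}P$ bits in total.*

**Proof.** *Storage.* Choose $M=2^b$ with $2VP\le M<4VP$, and let $\zeta=1/(16V)$. The *core* of an address $i\in\{0,\dots,M-1\}$ is the box $\{x:2\zeta\le Mx_1-i\le1-2\zeta\}$.

The complement of the cores has $\mu$-measure at most $1/4$. The cores of measure below $1/(4M)$ also have total measure at most $1/4$. Each core has measure at most $V/M$. Hence at least $M/(2V)\ge P$ cores have $\mu$-measure at least $1/(4M)$, and each of these has $\sigma$-measure at least $1/(8M)$.

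Store the sequence, in order, at such addresses. A record consists of an occupancy bit, $nH$ bits encoding $z_k$ in unary, and the attached string. All other addresses hold zeros.

*Addressing.* The function $g(u)=\operatorname{dist}(u,\mathbb Z)$ equals $\min\{u,1-u\}$ on $[0,1]$ and satisfies $g(2u)=\min\{2g(u),1-2g(u)\}$. So $O(b)$ nodes compute

$$v(x)=\operatorname{ramp}\big(g(Mx_1)/\zeta-1\big),$$

which equals 1 on every core. Starting from $u=Mx_1$, for $k=b-1,\dots,0$ compute $\beta_k=\operatorname{ramp}(1+(u-2^k)/\zeta)$ and subtract $2^k\beta_k$ from $u$. Put $i(x)=\sum_k2^k\beta_k$. Wherever $v(x)>0$ we have $g(Mx_1)>\zeta$, so the $\beta_k$ are exactly the binary digits of $\lfloor Mx_1\rfloor$.

*Matching.* Apply Lemma 4 pointwise, once per bit, to read the record at $i(x)$. Let $z'\in\mathcal S$ be the element it encodes. Each difference $z_Q-z'_Q$ takes one of $2H+1$ values. Piecewise linear interpolation therefore computes $\sum_Q\mu(Q)|z_Q-z'_Q|^r$ exactly, at cost $O(nH)$. This sum has finitely many possible values, so a steep enough ramp compares it exactly with $\rho^r$. Let $m(x)$ be the minimum of the comparison bit and the occupancy bit. Wherever $v(x)>0$, it indicates whether address $i(x)$ holds a match for $z$.

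For an integer $i'$, consider

$$\operatorname{test}(i')=\operatorname{ramp}\Big(8M\int\operatorname{ReLU}\big(\min\{v(x),\,m(x),\,i'-i(x)\}\big)\,d\sigma(x)\Big).$$

If no address below $i'$ holds a match, the integrand vanishes everywhere and the test is 0. Otherwise the integrand equals 1 on a core of $\sigma$-measure at least $1/(8M)$, and the test is 1.

Start from $i^*=0$. For $k=b-1,\dots,0$, add $2^k(1-\operatorname{test}(i^*+2^k))$ to $i^*$. This binary search gives the digits of the first matching address. Lemma 4 then retrieves its string.

The size is $O\big((nH+\ell)\,b\,(M/t+t)\big)$ and the depth is $O(t+b)$. The stated bounds follow from $t\le P/t$ and $b\le C(1+\ln P)\le\xi^{-C}$. ∎

**Theorem 1 (Maps between INRs).** *Let $\emptyset\ne\mathcal G\subset\mathcal K\subset\mathcal B$, and let $\mathcal R:\mathcal G\to\mathcal B$ be any map, with modulus*

$$\omega(u)=\sup\{\|\mathcal R[f]-\mathcal R[f']\|_p:\ f,f'\in\mathcal G,\ \|f-f'\|_r\le u\}.$$

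*Let $0<\eta\le\min\{s,\frac12\}$, $P=\operatorname{Pack}(\mathcal K,s)$ and $1\le t\le\sqrt P$. There is an INR-Net $\mathcal T$ with*

$$W\le\eta^{-C}P/t,\qquad D\le C(t+\ln P),$$

*such that every rule with $\Delta(\sigma)\le\eta^C/P$ satisfies*

$$\sup_{f\in\mathcal G}\big\|\mathcal R[f]-\mathcal T^\sigma[f]\big\|_p\le\gamma_p\,\omega(s+\eta)+\eta.$$

*The graph of $\mathcal T$ does not depend on $\mathcal G$ or $\mathcal R$. The weights depend on them only through at most $\eta^{-C}P$ bits.*

**Proof.** Apply Lemma 3 with $\xi=\eta/(16V)$. Since $2\xi\le s$, we have $P\le|\mathcal S|$.

*The graph.* Let $Z$ be the set of pairs $(z,y)\in\mathcal S^2$ that have a *witness*, meaning an $f\in\mathcal G$ with $\|f-z\|_2\le\xi$ and $\|\mathcal R[f]-y\|_2\le\xi$. Declare $(z,y)\sim(z',y')$ when $\|z-z'\|_r\le s+2\xi$.

Witnesses of nonadjacent vertices are more than $s$ apart, so independent sets have at most $P$ elements. Witnesses of adjacent vertices are at most $s+4\xi$ apart. Thus Lemma 2 applies with

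$$F(z,y)=y,\qquad \delta=\xi,\qquad \lambda=\omega(s+4\xi)+2\xi\le2V+1.$$

It yields $T\le\xi^{-C}$ lists. Adjacency ignores the second coordinate, so the value of each list at $(z,y)$ depends only on $z$.

Every stored output $y'$ has $\|y'\|_p\le V+\lambda\le4V$. Encode each number $\mu(Q)^{1/p}y'_Q\in[-4V,4V]$ in binary, to accuracy $\xi/n$. This takes at most $\xi^{-C}$ bits and changes $y'$ by at most $\xi$ in $L^p$. The rounded output is an affine function of the bits.

*The network.* Run the encoder. On each $z^j$, evaluate all $T$ lists by Lemma 5 with $\rho=s+2\xi$. Average their outputs and clip the result to $[-V,V]$, obtaining $y^j$. Apply the decoder to $J^{-1}\sum_jy^j$. There are $JT\le\xi^{-C}$ parallel copies of the network of Lemma 5. The bounds on size, depth, discrepancy and stored bits follow.

*The error.* Fix $f\in\mathcal G$ and choose $y\in\mathcal S$ with $\|\mathcal R[f]-y\|_2\le\xi$. If $j$ is good, then $(z^j,y)\in Z$. Clipping does not increase the distance to $y$, so

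$$\|y^j-\mathcal R[f]\|_p\le(\gamma+3\xi)\lambda+2\xi.$$

For the remaining indices, at most $\xi J$ in number, this distance is at most $2V$. Including the decoder, the total error is at most

$$(\gamma+3\xi)\lambda+3\xi+2V\xi\le\gamma\,\omega(s+4\xi)+(8+8V)\xi\le\gamma\,\omega(s+\eta)+\eta.\qquad∎$$

### B.2 Proof of Property 2 (Matching Lower Bound)

Let $\operatorname{sgn}u$ be $1$ for $u>0$ and $-1$ otherwise. We use the Warren-type bound of [15]: if $U\ge W$, then $U$ polynomials of degree at most $D$ in $W$ real variables produce at most $2(2eUD/W)^W$ sign vectors.

**Lemma 6.** *Fix an $N$-point rule $\sigma$, inputs $f_1,\dots,f_P$, a point $x\in\Omega$ and a real number $\tau$. As $\mathcal T$ ranges over all networks of size at most $W$ and depth at most $D$, where $W,D\ge1$, the vector $\big(\operatorname{sgn}(\mathcal T^\sigma[f_i](x)-\tau)\big)_{i\le P}$ takes at most $\exp(CWD\ln(2WNP))$ values.*

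**Proof.** We may assume $D\le W$. There are at most $\exp(CW\ln2W)$ graphs with labeled node types, so it suffices to treat one graph. Evaluate every node on each $f_i$, at $x$ and at the $N$ quadrature points. This gives at most $U=WP(N+1)$ functions of the parameters.

Suppose that parameter space is partitioned so that, on each part, the values of nodes of depth $k<\ell$ are polynomials of degree at most $k$. Affine and integral nodes of depth $\ell$ are then polynomials of degree at most $\ell$. Refine each part by the signs of the arguments of the ReLU nodes of depth $\ell$. These nodes become polynomials too, and the number of parts grows by a factor of at most $2(2eP(N+1)D)^W$.

Do this for $\ell=1,\dots,D$, and once more for the output signs. ∎

**Theorem 2 (Lower bound).** *Let $f_1,\dots,f_P\in\mathcal B$ have pairwise $L^r$ distances greater than $s$, and suppose $0<\lambda=Ls\le\frac18$. Suppose that every $L$-Lipschitz map $\mathcal R:\{f_1,\dots,f_P\}\to\mathcal B$ has an approximant $\mathcal T$ with*

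$$\frac1P\sum_{i=1}^P\|\mathcal R[f_i]-\mathcal T[f_i]\|_p\le\epsilon_0:=\gamma_p\lambda(1-5\lambda).$$

1. *If the approximants are INR-Nets of size at most $W$ and depth at most $D$, evaluated with one fixed $N$-point rule, then $WD\ln(2WNP)\ge c\lambda^2P$.*
2. *If they come from a fixed collection of $2^B$ maps, then $B\ge\lambda^2P/2$.*

**Proof.** *The hard maps.* Choose a power of two $k$ with $1/(4\lambda)<k\le1/(2\lambda)$. Let $A$ be the Sylvester–Hadamard matrix of order $k$ with its constant column deleted. Each column of $A$ has equally many entries of each sign, and any two rows differ in $k/2$ places.

Cut $\Omega$ along $x_1$ into $k-1$ slabs of equal $\mu$-measure. Put $\beta=\gamma\lambda(1-1/k)$. For $1\le j\le k$, let $w_j$ equal $\beta A_{j\ell}$ on slab $\ell$. For $j\ne j'$,

$$\|w_j-w_{j'}\|_p=2\beta\Big(\frac{k}{2(k-1)}\Big)^{1/p}\le\frac\beta\gamma\cdot\frac k{k-1}=\lambda.$$

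Each $w_j$ has fewer than $k$ jumps. Each jump affects cubes of $\mathcal Q_m$ of total measure at most $V/m$. Since $2\beta k\le1$, condition (1) holds and $w_j\in\mathcal B$.

Thus every $\mathbf j\in\{1,\dots,k\}^P$ defines an $L$-Lipschitz map $f_i\mapsto w_{j_i}$. Let $\mathcal T_{\mathbf j}$ be its approximant.

*Reduction to one output point.* Choose $\mathbf j$ uniformly at random. Since $\|\cdot\|_1\le\|\cdot\|_p$, some $x\in\Omega$ satisfies

$$\mathbb E\,\frac1P\sum_i\big|w_{j_i}(x)-\mathcal T_{\mathbf j}[f_i](x)\big|\le\epsilon_0.$$

The numbers $\varsigma_i=w_{j_i}(x)/\beta$ are independent fair signs. For real $u$, the quantity $\frac12\int_{-\beta}^\beta\operatorname{sgn}(u-\tau)\,d\tau$ is $u$ clipped to $[-\beta,\beta]$. Hence

$$|\beta\varsigma_i-u|\ge\beta-\frac{\varsigma_i}2\int_{-\beta}^\beta\operatorname{sgn}(u-\tau)\,d\tau.$$

Let $\Pi$ bound, for every fixed $\tau$, the number of sign vectors $(\operatorname{sgn}(\mathcal T_{\mathbf j}[f_i](x)-\tau))_i$ as $\mathbf j$ varies. By the standard maximal inequality for Rademacher sums (Massart's lemma), the expected maximum of $\sum_i\varsigma_iv_i$ over $\Pi$ sign vectors $v$ is at most $\sqrt{2P\ln\Pi}$. Therefore

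$$\beta-\epsilon_0\le\beta\sqrt{2\ln\Pi/P}.$$

Since $\beta\ge\gamma\lambda(1-4\lambda)$, we have $1-\epsilon_0/\beta\ge\lambda$. It follows that $\ln\Pi\ge\lambda^2P/2$. Lemma 6 gives the first claim, and taking $\Pi=2^B$ gives the second. ∎

*Remark.* For $p=r=2$, extend each hard map to all of $L^2$ by Kirszbraun's theorem. Then project onto the convex hull of the $w_j$, which lies in $\mathcal B$. This preserves the Lipschitz bound, so the theorem also holds for maps defined on the whole input class.

**Corollary 1 (Optimal size and storage).** *There are constants $C_1,C_2$ such that, for $0<\epsilon\le\min\{\frac1{50},\frac1{L+1}\}$, some $N$-point rule has $\Delta(\sigma)\le\epsilon^{C_1}/\overline P$ and $\ln N\le\epsilon^{-C_2}$. For any such rule, (2) holds, and hence so does (3).*

*If the depth is limited to $D$, where $C(1+\ln\overline P)\le D\le\sqrt{\overline P}$, then the least sufficient size lies between $\epsilon^C\underline P/D$ and $\epsilon^{-C}\overline P/D$.*

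**Proof.** Lemma 3 gives $\ln\overline P\le\epsilon^{-C}$, so Appendix A supplies the rule.

For the upper bounds, apply Theorem 1 with $s=(1-\epsilon)\epsilon/(\gamma L)$ and $\eta=\epsilon^3\le s$. The error is at most $(1-\epsilon)\epsilon+(L+1)\epsilon^3\le\epsilon$. Take $t=\sqrt{\overline P}$, or $t=cD$ when the depth is limited.

For the lower bounds, apply Theorem 2 with $\lambda=(1+20\epsilon)\epsilon/\gamma\in[\epsilon,2\epsilon]$. Then

$$\epsilon_0\ge\epsilon(1+20\epsilon)(1-10\epsilon)\ge\epsilon.$$

The bound on bits is immediate. For the least sufficient $W$, the upper bounds give $\ln(2WN\underline P)\le\epsilon^{-C}$, so $WD\ge\epsilon^C\underline P$. When the depth is not limited, take $D=W$.

Finally, both packing scales are continuous in $\epsilon$ and equal $(1+o(1))\epsilon/(\gamma L)$. Taking logarithms in (2) gives (3). ∎

**Corollary 2 (Sobolev balls).** *Let $\mu$ be Lebesgue measure on $[0,1)$, let $p=r=2$ and $L=1$, and for $\alpha>\frac12$ let*

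$$\mathcal K=\Big\{\sum_{j\ge1}c_j\sqrt2\cos(\pi jx):\ \sum_{j\ge1}j^{2\alpha}c_j^2\le1\Big\}.$$

*There is $\theta=\theta(\alpha)>0$ such that, for all small $\epsilon$,*

$$\operatorname{Bits}(\epsilon)\le\operatorname{Cov}(\mathcal K,\epsilon)^{1-\theta},\qquad\operatorname{Size}(\epsilon)\le\operatorname{Cov}(\mathcal K,\epsilon)^{(1-\theta)/2}.$$

**Proof.** By Cauchy–Schwarz, $\mathcal K$ is bounded in the $a$-Hölder norm for $0<a<\min\{1,\alpha-\frac12\}$. So $\mathcal K\subset\mathcal B$ for suitable $V$. We use two published results.

- As $\epsilon\to0$, $\ln\operatorname{Cov}(\mathcal K,\epsilon)\sim\alpha\epsilon^{-1/\alpha}$ [20].
- Fix $\vartheta\in(0,\pi/2)$ and put $\kappa=(1-\sin\vartheta)/(2\sin\vartheta)$. A set of unit vectors in $\mathbb R^n$ with pairwise angles at least $\vartheta$ has log-cardinality at most $n\big((1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa+o(1)\big)$ [21].

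For $\cos\vartheta=2\delta$ with $\delta$ small, the second bound is $n\big(O(\delta^2\ln\frac1\delta)+o(1)\big)$.

By (3) and its analogue for bits, it suffices to prove

$$\limsup_{\epsilon\to0}\epsilon^{1/\alpha}\ln\operatorname{Pack}(\mathcal K,\sqrt2\epsilon)<\alpha.\tag{7}$$

Let $n=\lceil(2/\epsilon)^{1/\alpha}\rceil$, and let $\mathcal K_n\subset\mathbb R^n$ be the projection of $\mathcal K$ onto the first $n$ coefficients. Split a $\sqrt2\epsilon$-packing into at most $1+1/\epsilon$ groups, so that in each group $\sum_{j>n}j^{2\alpha}c_j^2$ lies in an interval $[u,u+\epsilon]$ with $0\le u<1$.

Within a group, each tail has squared norm at most $\epsilon^2(u+\epsilon)/4$. The projections therefore have squared distances greater than

$$\epsilon^2(2-u-\epsilon)\ge(2-\epsilon)\epsilon^2(1-u),$$

and they lie in $\sqrt{1-u}\,\mathcal K_n$. After rescaling, they form a subset of $\mathcal K_n$ with squared distances greater than $(2-\epsilon)\epsilon^2$.

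Fix a small $\delta>0$. Cover $\mathcal K_n$ by $\operatorname{Cov}(\mathcal K,\rho)$ balls of radius $\rho=(1+\delta)\epsilon$. In a ball with center $o$, send each point $x$ to the unit vector

$$\rho^{-1}\Big(x-o,\ \sqrt{\rho^2-|x-o|^2}\Big)\in\mathbb R^{n+1}.$$

The resulting inner products are at most $1-(2-\epsilon)/(2(1+\delta)^2)$, which is below $2\delta$ for small $\epsilon$. The two cited results now bound the left side of (7) by

$$\alpha(1+\delta)^{-1/\alpha}+O\big(\delta^2\ln\tfrac1\delta\big)=\alpha-\delta+O\big(\delta^2\ln\tfrac1\delta\big).$$

This is less than $\alpha$ when $\delta$ is small. ∎
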